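\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nna}{N_{\mathrm{na}}}
\newcommand{\Nad}{N_{\mathrm{ad}}}

\begin{document}

\title{Zeroth-order Low-rank Hessian Estimation under Noise\\ via Long Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many function values, each corrupted by independent Gaussian noise of variance $\sigma^2$, are needed to estimate the Hessian of $f:\R^n\to\R$ at a point to operator norm error $\eps$? Suppose the Hessian has rank at most $r$ at that point, is $\rho$-Lipschitz in the operator norm, and is $s\rho$-Lipschitz in the trace norm, where $r\le s\le n$. Suppose also that $\kappa:=\sigma^2\rho^4/\eps^6\ge1$. We prove that the minimax sample complexity is $\Theta(ns^2\kappa)$ for non-adaptive estimators, and is $nsr\kappa$, up to a factor $\mathcal O(\log^2n)$, for adaptive ones.

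In particular, low rank at the target point alone ($s=n$) does not help non-adaptive estimators: they need $\Theta(n^3\kappa)$ values even at rank one, while adaptive estimators need $\Theta(n^2\kappa\log n)$ at any fixed rank. If the Hessian has rank at most $r$ everywhere, the non-adaptive complexity drops to $\Theta(nr^2\kappa)$, which is linear in the dimension. This rate is attained by finite differences $\sqrt{n/r}$ times longer than Taylor's theorem suggests.
\end{abstract}

\section{Introduction}

Wang, Wang and Yu \cite{WWY} showed that a rank-$r$ Hessian in dimension $n$ can be recovered from $\mathcal O(nr^2\log^2n)$ random finite differences, with no incoherence assumption. Their theorem concerns exact function values and a vanishing finite-difference granularity. When the values come from a simulation or an experiment, they are noisy and the granularity cannot vanish. A short difference amplifies the noise, and a long one sees the Hessian at other points. It is then unclear whether low rank still reduces the sample complexity.

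We answer this question with upper and lower bounds that match up to constants for non-adaptive estimators, and up to logarithms for adaptive ones. Two ranks enter the answer. The rank of the target Hessian helps only adaptive estimators. The effective rank of the \emph{change} of the Hessian helps all estimators, and it can lower the dependence on the dimension from cubic to linear.

Below we formulate the problem, explain the obstacles to existing methods, and describe the results.

\subsection{Hessian Estimation as a Minimax Problem}

Let $n\ge2$ and take the origin as the target point. For an integer $r\in[1,n]$ and a real $s\in[1,n]$, let $\mathcal F(r,s)$ be the set of $f\in C^2(\R^n)$ such that $H:=\nabla^2f(0)$ has rank at most $r$ and, for all $x,x'$,
\begin{itemize}
\item \textbf{(S1)} $\|\nabla^2f(x)-\nabla^2f(x')\|\le\rho\|x-x'\|$ (operator norm);
\item \textbf{(S2)} $\|\nabla^2f(x)-\nabla^2f(x')\|_1\le s\rho\|x-x'\|$ (trace norm).
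\end{itemize}
Condition \textbf{(S1)} implies \textbf{(S2)} with $s=n$. If the Hessian has rank at most $r$ everywhere, it implies \textbf{(S2)} with $s=\min\{2r,n\}$. Unlike a rank constraint, \textbf{(S2)} is preserved under averaging of functions.

An estimator knows $n,r,s,\rho,\sigma,\eps$ and may be randomized. It chooses points $x_1,\dots,x_N$ and observes
\[
y_t=f(x_t)+\sigma\xi_t,\qquad \xi_t\overset{iid}{\sim}\mathcal N(0,1).
\]
It is \emph{non-adaptive} if the points do not depend on the observations. Let $\Nad(r,s)$ be the least $N$ for which some estimator $\wh H$ has $\Pr(\|\wh H-H\|\le\eps)\ge2/3$ for every $f\in\mathcal F(r,s)$. Define $\Nna(r,s)$ in the same way with non-adaptive estimators. No bound on $\|H\|$ or $\|\nabla f(0)\|$, and no eigenvalue gap, is assumed. Throughout,
\[
\kappa:=\sigma^2\rho^4/\eps^6 .
\]
This is the order of the number of times a one-dimensional second difference must be repeated to reach accuracy $\eps$. Thus $\kappa\ge1$ is the regime in which noise must be averaged out.

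\subsection{Existing Methods for Noisy Low-rank Estimation}

\textbf{(M1) Matrix recovery from rank-one measurements.} Stable recovery from $\mathcal O(nr)$ random rank-one measurements is well understood \cite{CZ,KRT}, and Liu, Peng, Wang and Yu \cite{LPWY} apply it to Hessians. They bound the effect of a granularity $\delta$ by $\mathcal O(\rho\delta)$ using Taylor's theorem, which calls for $\delta=\mathcal O(\eps/\rho)$. Corollary \ref{cor} shows that a non-adaptive estimator with such short steps needs $\Omega(n^3\kappa)$ values, even if the Hessian has rank at most one everywhere.

\textbf{(M2) Noisy power methods.} For exactly quadratic functions on a ball, Lattimore and Hao \cite{LH} proved that adaptivity helps at rank one. Huang et al.\ \cite{Huang} treat low-rank quadratic rewards with the noisy power method of Hardt and Price \cite{HP}. From a random start, that analysis needs the error along the top eigenvectors to be about $\sqrt n$ times smaller than the signal. For a non-quadratic $f$, the bias is a nonlinear function of the iterate, and it need not satisfy such a bound.

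\subsection{Our Contribution}

For $r\le s\le n$ and $\kappa\ge1$, we prove the following.
\begin{itemize}
\item $\Nna(r,s)=\Theta(ns^2\kappa)$, with no logarithmic factor and no dependence on $r$ (Theorem \ref{thm:na}).
\item $\Nad(r,s)$ lies between $\Omega(nsr\kappa)$ and $\mathcal O(nsr\kappa\log^2n)$. Some logarithm is necessary, since $\Nad(r,n)=\Theta(n^2\kappa\log n)$ for each fixed $r$ (Theorem \ref{thm:ad}).
\item Under \textbf{(S1)}, if the Hessian has rank at most $r$ on the ball of radius $\sqrt{n/r}\,\eps/\rho$ about the target, the complexity is $\Theta(nr^2\kappa)$, with or without adaptivity (Corollary \ref{cor}).
\end{itemize}
The upper bounds rest on one principle: a step of length $\delta$ in a random direction perturbs the Hessian only as much as a worst-case step of length $\delta\sqrt{s/n}$. This holds even though the singular spaces of the Hessian may move.

\subsection{Prior Arts on Hessian Estimation}

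Stochastic Hessian estimators were developed in \cite{Spall,BG,Wang,FW}. We use the spherical four-point difference of \cite{Wang,WWY} along the random orthonormal frames of Feng and Wang \cite{FW}. Noisy Hessian estimates also serve as subroutines in minimax zeroth-order optimization \cite{Yu,Log}. In particular, Yu et al.\ \cite{Yu} obtain a dimensional gain in the bias of the spherical \emph{gradient} estimator when the Hessian is Lipschitz in the Frobenius norm. Bounds on the trace of the Hessian itself weaken the dimension dependence of zeroth-order optimization \cite{Yue,Mal}. We know of no earlier minimax rate, in terms of dimension and rank, for estimating a low-rank Hessian of a non-quadratic function from noisy values.

The proofs borrow three further ideas. Reconstruction from two sketches is standard in randomized linear algebra \cite{TYUC}. Coupling two noisy trajectories is due to Jin et al.\ \cite{Jin}. Bounding mutual information by Fisher information goes back to Efroimovich; see \cite{ALPC}.

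\section{Notations and Conventions}

For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ stand for positive absolute constants that may change between occurrences. Constants with subscripts are fixed.

The vectors $u,v$ are independent and uniform on $\mathbb S^{n-1}$, and $w$ is uniform in the unit ball of $\R^n$. We use three standard facts, namely the divergence theorem, Bessel's inequality and the Poincar\'e inequality on the sphere:
\begin{equation}\label{eq:sphere}
\frac nt\,\E[g(tu)u]=\E\nabla g(tw),\quad
\|\E[g(u)u]\|^2\le\frac{\E g(u)^2}{n},\quad
\Var g(tu)\le\frac{t^2\,\E\|\nabla g(tu)\|^2}{n-1}.
\end{equation}
They are applied entrywise to vector-valued and matrix-valued functions.

Let $\Phi$ be $f$ minus its second-order Taylor polynomial at $0$, and let $K(x):=\nabla^2\Phi(x)=\nabla^2f(x)-H$. In the upper bounds, two lengths $h\le\delta$ are always related by
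\[
\delta=h\sqrt{n/s}.
\]
To \emph{truncate} an estimate of $H$ means to symmetrize it and keep its $r$ eigenvalues of largest modulus. This at most doubles its error in every Schatten norm.

\section{Main Results}

For a function $g$, define the four-point difference
\[
D_g(a,b):=\tfrac14\big[g(a+b)-g(a-b)-g(-a+b)+g(-a-b)\big].
\]
It is odd in each argument, and $D_f(a,b)=a^\top Hb+D_\Phi(a,b)$. Four evaluations give $\wh D(a,b)=D_f(a,b)+\mathcal N(0,\sigma^2/4)$.

The estimator studied in \cite{WWY} is $n^2\delta^{-2}D_f(\delta u,\delta v)uv^\top$. By (\ref{eq:sphere}), its bias is $\E K(\delta w+\delta w')$, where $w'$ is an independent copy of $w$. Condition \textbf{(S1)} bounds this by $2\rho\delta$. Our first observation bounds it by $5\rho\delta\sqrt{s/n}$.

\begin{proposition}\label{prop:bias}
Assume \textbf{(S1)} and \textbf{(S2)}. If $X$ is a rotation-invariant random vector with $\|X\|\le2\delta$, then
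\[
\|\E K(X)\|\le5\rho h\qquad\text{and}\qquad\|\E K(X)\|_2\le2\sqrt s\,\rho h .
\]
\end{proposition}

\begin{proof}
It suffices to treat $X=tu$ with $t\le2\delta$. Mollification preserves \textbf{(S1)} and \textbf{(S2)}, so we may assume $f$ is smooth. By the divergence theorem,
\[
g(x):=\E f(x+tu)-f(x)=\int_0^t\frac\tau n\,\E\,\Delta f(x+\tau w)\,d\tau ,
\]
and $\nabla^2g(0)=\E K(tu)$. By \textbf{(S2)}, the Laplacian $\Delta f$ is $s\rho$-Lipschitz. Hence $\|\nabla g\|\le s\rho t^2/(2n)\le2\rho h^2$. By \textbf{(S1)}, $\nabla^2g$ is $2\rho$-Lipschitz. So for every unit vector $e$,
\[
h\|\nabla^2g(0)e\|\le\|\nabla g(he)-\nabla g(0)\|+\rho h^2\le5\rho h^2 .
\]
Next, (\ref{eq:sphere}) gives $\nabla^2g(0)=\int_0^t\E[\nabla\Delta f(\tau u)\,u^\top]\,d\tau$. By Bessel's inequality, its Frobenius norm is at most $ts\rho/\sqrt n\le2\sqrt s\rho h$.
\end{proof}

Long differences lead to the following rates.

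\begin{theorem}\label{thm:na}
(a) For all $r,s\in[1,n]$ and $\sigma\ge0$, we have $\Nna(r,s)\le Cns(r+s+s\kappa)$. The estimator queries only the ball of radius $\sqrt{n/s}\,\eps/\rho$ about $0$, and it needs \textbf{(S1)} and \textbf{(S2)} only on that ball.

(b) If $r\le s\le n$ and $\kappa\ge1$, then
\[
c\,ns^2\kappa\le\Nna(r,s)\le C\,ns^2\kappa .
\]
\end{theorem}

\begin{theorem}\label{thm:ad}
If $r\le s\le n$ and $\kappa\ge1$, then
\[
c\,(nsr+s^2\log n)\,\kappa\le\Nad(r,s)\le C\,ns\min\{s,\;r\log^2n\}\,\kappa .
\]
Moreover $\Nad(r,n)\le Cr^3n^2\kappa\log n$, so $\Nad(r,n)=\Theta(n^2\kappa\log n)$ for each fixed $r$.
\end{theorem}

When the Hessian also has low rank away from the target, as is assumed of each summand of the objective in \cite{LPWY}, we obtain the following.

\begin{corollary}\label{cor}
Let $\kappa\ge1$ and consider functions satisfying \textbf{(S1)}.

(a) If the Hessian has rank at most $r$ on the ball of radius $\sqrt{n/r}\,\eps/\rho$ about $0$, then the adaptive and non-adaptive minimax complexities are both $\Theta(nr^2\kappa)$.

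(b) If it has rank at most $r$ on all of $\R^n$, then the non-adaptive complexity is $\Theta(nr^2\kappa)$ and the adaptive complexity is at least $cnr\kappa$. On this class, a non-adaptive estimator whose queries have norm at most $L\eps/\rho$ needs at least $cn^3\kappa/L^4$ evaluations.
\end{corollary}

Theorem \ref{thm:na}(a) allows $r=n$. For example, let $f$ be an average of functions that satisfy \textbf{(S1)} and have Hessians of rank at most $k$ everywhere. Then $\mathcal O(n^2k+nk^2\kappa)$ evaluations suffice, whatever the rank of $H$.

The same rates hold for accuracy $r^{1/p}\eps$ in any Schatten $p$-norm, $p\ge1$. Indeed, our estimators have rank at most $r$, and our lower bounds are proved for trace norm error $4r\eps$.

\subsection{Preparations}

This subsection uses \textbf{(S1)} and \textbf{(S2)} but no rank assumption. To control the variance of a long difference, we need a dimension-free bound on the whole third derivative. It comes from the noncommutative little Grothendieck inequality of Pisier and Haagerup.

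\begin{theorem}[\cite{Pis,Haa}]\label{thm:GT}
Let $\mathcal L$ be a linear map from $\mathbb C^{n\times n}$ to a Hilbert space with $\|\mathcal LZ\|\le\gamma\|Z\|$ for all $Z$. Then there are positive semidefinite $W_1,W_2$ of trace one such that, for all $Z$,
\[
\|\mathcal LZ\|^2\le\gamma^2\big(\tr(W_1Z^*Z)+\tr(W_2ZZ^*)\big).
\]
\end{theorem}

\begin{lemma}\label{lem:tensor}
Let $\mathcal T$ be a real symmetric $3$-tensor whose slices satisfy $\|\mathcal T[e]\|_1\le\gamma$ for all unit vectors $e$. Then $\sum_{i,j,k}\mathcal T_{ijk}^2\le12\gamma^2$.
\end{lemma}

\begin{proof}
Put $(\mathcal LZ)_i=\sum_{j,k}\mathcal T_{ijk}Z_{jk}$. By duality, $\|\mathcal LZ\|\le\gamma\|Z\|$ for real $Z$, so $\|\mathcal LZ\|\le\sqrt2\gamma\|Z\|$ for complex $Z$. Apply Theorem \ref{thm:GT} and let $W$ be the real part of $(W_1+W_2)/2$. Then $\|\mathcal LZ\|^2\le4\gamma^2\tr(WZ^2)$ for real symmetric $Z$.

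Work in an eigenbasis $e_1,\dots,e_n$ of $W$, with eigenvalues $\omega_1\ge\dots\ge\omega_n$. Let $Z_i$ be $\mathcal T[e_i]$ with the rows and columns of index below $i$ set to zero. Then
\[
\|Z_i\|_2^4=\langle\mathcal T[e_i],Z_i\rangle^2\le\|\mathcal LZ_i\|^2\le4\gamma^2\omega_i\|Z_i\|_2^2 .
\]
Every triple of indices has a smallest one. By symmetry, $\sum\mathcal T_{ijk}^2\le3\sum_i\|Z_i\|_2^2\le12\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:var}
For all $b,b'$ of norm at most $h$,
\begin{align}
\E\big(D_\Phi(\delta u,b)-D_\Phi(\delta u,b')\big)^2&\le C\,\frac{\delta^2}{n}\,\rho^2h^2\|b-b'\|^2,\label{eq:short}\\
\E\,D_\Phi(\delta u,\delta v)^2&\le C\,\frac{\delta^4}{n^2}\,s\rho^2h^2.\label{eq:long}
\end{align}
\end{lemma}

\begin{proof}
Again assume $f$ is smooth. The tensor $\mathcal T=\nabla^3f(x)$ satisfies $\|\mathcal T[e]\|_2^2\le\|\mathcal T[e]\|\,\|\mathcal T[e]\|_1\le s\rho^2$ for unit $e$. By Lemma \ref{lem:tensor}, $\sum\mathcal T_{ijk}^2\le12s^2\rho^2$. For $t\le2\delta$ we have $t^2/(n-1)\le8h^2/s$. So the Poincar\'e inequality and Proposition \ref{prop:bias} give
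\begin{equation}\label{eq:K}
\E\|K(tu)e\|^2\le33\rho^2h^2,\qquad\E\|K(tu)\|_2^2\le100s\rho^2h^2 .
\end{equation}
Now
\[
\nabla_aD_\Phi(a,b)=\tfrac14\big[\nabla\Phi(a+b)-\nabla\Phi(a-b)+\nabla\Phi(-a+b)-\nabla\Phi(-a-b)\big].
\]
By \textbf{(S1)}, $\nabla_aD_\Phi(a,b)-\nabla_aD_\Phi(a,b')$ is within $\rho h\|b-b'\|$ of $\frac12(K(a)+K(-a))(b-b')$. Odd functions have mean zero, so the Poincar\'e inequality in $u$ and (\ref{eq:K}) give (\ref{eq:short}).

The map $b\mapsto\nabla_aD_\Phi(a,b)$ is also odd, and its Jacobian is the average of the four matrices $K(\pm a\pm b)$. Applying the Poincar\'e inequality in $u$ and then in $v$ gives
\[
\E D_\Phi(\delta u,\delta v)^2\le\frac{\delta^4}{(n-1)^2}\,\E\|K(\delta u+\delta v)\|_2^2 .
\]
The law of $\delta u+\delta v$ is a mixture of uniform laws on spheres of radius at most $2\delta$. Thus (\ref{eq:K}) gives (\ref{eq:long}).
\end{proof}

\paragraph{The block estimator.} Let $V\in\R^{n\times m}$ have orthonormal columns, and let $\beta>0$. Let $(q_i)$ and $(o_j)$ be independent uniformly random orthonormal bases of $\R^n$ and $\R^m$. Define $Y$ as the average of $R$ independent copies of
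\[
\frac1{\delta\beta}\sum_{i=1}^n\sum_{j=1}^m\wh D(\delta q_i,\beta Vo_j)\,q_io_j^\top .
\]
This takes $4nmR$ evaluations. The Taylor polynomial of $f$ contributes exactly $HV$ to each copy. Therefore
\begin{equation}\label{eq:dec}
Y=HV+\mathcal B(V)+F+\Xi ,
\end{equation}
where $\mathcal B(V)$ and $F$ are the mean and the centered part of the contribution of $\Phi$, and $\Xi$ has independent $\mathcal N(0,\sigma^2/(4\delta^2\beta^2R))$ entries. Let $o$ and $w'$ be uniform on the unit sphere and in the unit ball of $\R^m$. The divergence theorem and the independence of the copies give
\begin{align}
\mathcal B(V)&=\frac{nm}{\delta\beta}\,\E\big[D_\Phi(\delta u,\beta Vo)\,uo^\top\big]=\E\big[K(\delta w+\beta Vw')\big]V,\label{eq:B}\\
\E\|F\|_2^2&\le\frac{nm}{\delta^2\beta^2R}\,\E\,D_\Phi(\delta u,\beta Vo)^2.\label{eq:F}
\end{align}

\subsection{The High Level Roadmap}

Write $\kappa_\lambda:=\sigma^2\rho^4/\lambda^6$, and let $C_1\ge1$ be the constant in Lemma \ref{lem:haar} of the Appendix. The upper bounds reduce to two statements about $f\in\mathcal F(r,s)$.

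\begin{itemize}
\item \textbf{(A1)} Let $h>0$, $R\ge1$ and $\min\{n,C_1r\}\le m\le n$. From $8nmR$ non-adaptive evaluations one can compute a symmetric $\wh H$ of rank at most $r$ such that, with probability at least $0.9$,
\[
\|\wh H-H\|\le C\theta,\qquad\theta:=\rho h\Big(1+\sqrt{\frac sm}+\sqrt{\frac sR}+s\sqrt{\frac{\kappa_{\rho h}}{mR}}\Big).
\]
\item \textbf{(A2)} Let $p\in(0,\frac12)$ and $m=\lceil Cr\log(1/p)\rceil$. Suppose we are given a symmetric estimate of rank at most $r$ and error at most $\lambda$. Then
\[
Cnm\big[(1+s\kappa_\lambda)\log^2n+(m+s\kappa_\lambda)/p\big]
\]
adaptive evaluations yield another such estimate whose error is at most $\lambda/2$ with probability at least $1-p$. The first term in the bracket may be replaced by $r^2(\log n+s\kappa_\lambda)\log n$.
\end{itemize}

\begin{proof}[Proof of the upper bounds, given \textbf{(A1)} and \textbf{(A2)}]
In \textbf{(A1)}, take $h=c\eps/\rho$, $m=\min\{n,\lceil C_1(r+s)\rceil\}$ and $R=\lceil s+s^2\kappa_{\rho h}/m\rceil$. Then $\theta\le4\rho h$, so the error is at most $\eps$ when $c$ is small. The cost is at most $Cns(r+s+s\kappa)$. The estimator and its analysis involve only points of norm at most $2\delta+h\le3\delta$. This proves Theorem \ref{thm:na}(a). It also gives the upper bounds in Theorem \ref{thm:na}(b) and, with $s=\min\{2r,n\}$, in Corollary \ref{cor}.

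For Theorem \ref{thm:ad}, the bound $Cns^2\kappa$ is now known. For the others, first apply \textbf{(A1)} with $h=\eps/\rho$, $m=\min\{n,\lceil C_1r\rceil\}$ and $R=\lceil s\kappa\rceil$. This costs at most $Cnsr\kappa$. With probability at least $0.9$ the error is at most $2^J\eps$, for a fixed integer $J\ge1$ with $4^J\le Cs/r$.

Next apply \textbf{(A2)} for $j=J,J-1,\dots,1$, with $\lambda=2^j\eps$ and $p=2^{-j}/5$. The final error is at most $\eps$ with probability at least $0.7$. Since $\kappa_\lambda=64^{-j}\kappa$, these stages cost at most
\[
C\sum_{j=1}^Jnrj\big[\log^2n+2^jrj+64^{-j}s\kappa(\log^2n+2^j)\big]
\le Cnr\big[J^2\log^2n+r4^J+s\kappa\log^2n\big].
\]
This is at most $Cnsr\kappa\log^2n$. When $s=n$, the second form of \textbf{(A2)} gives, by the same summation,
\[
Cnr^3(J^2\log n+n\kappa)\log n\le Cr^3n^2\kappa\log n.\qedhere
\]
\end{proof}

Section \ref{sec:conc} proves \textbf{(A1)} and \textbf{(A2)}. Section \ref{sec:info} proves all the lower bounds.

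\subsection{The Concentration Arguments}\label{sec:conc}

For \textbf{(A1)}, both steps of the difference are long. The delicate term is $\mathcal B(V)$, since the averaged Hessian in (\ref{eq:B}) depends on $V$. We show that it is close to a linear function of $V$.

\begin{lemma}\label{lem:sketch}
Let $V$ be uniformly random, let $\beta=\delta$, and put $S=\sqrt{n/m}\,V$ and $Z=\sqrt{n/m}\,Y$. Then $\E\|Z-HS\|\le C\theta$.
\end{lemma}

\begin{proof}
We bound the last three terms of (\ref{eq:dec}). First,
\[
\sqrt{n/m}\;\E\|\Xi\|\le\frac{n\sigma}{\delta^2\sqrt{mR}}=\rho h\,s\sqrt{\frac{\kappa_{\rho h}}{mR}} .
\]
Second, $Vo$ is uniform on $\mathbb S^{n-1}$. So (\ref{eq:F}) and (\ref{eq:long}) give $(n/m)\E\|F\|_2^2\le Cs\rho^2h^2/R$.

Third, put $G(v)=n\delta^{-2}\E_u[D_\Phi(\delta u,\delta v)u]$, so that $\mathcal B(V)=m\E_o[G(Vo)o^\top]$. Bessel's inequality and (\ref{eq:long}) give
\[
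\E\|G(v)\|^2\le Cs\rho^2h^2/n .
\]
Since $G$ is odd, we can write $G(v)=Bv+G_*(v)$, where $G_*$ contains only spherical harmonics of degree at least $3$. Here $B=n\E[G(v)v^\top]=\mathcal B(I_n)$. By (\ref{eq:B}) and Proposition \ref{prop:bias}, $\|B\|\le5\rho h$ and $\|B\|_2\le2\sqrt s\rho h$. We have
\[
\sqrt{n/m}\,\mathcal B(V)=BS+\sqrt{n/m}\;m\E_o[G_*(Vo)o^\top].
\]
By Lemma \ref{lem:haar}, $\E\|BS\|\le C\rho h(1+\sqrt{s/m})$. By Lemma \ref{lem:harm}, the last term has mean squared Frobenius norm at most $30(n/m)\E\|G(v)\|^2\le C\rho^2h^2s/m$.
\end{proof}

\begin{proof}[Proof of \textbf{(A1)}]
Take two independent sketches $Z_i=HS_i+E_i$, $i=1,2$, as in Lemma \ref{lem:sketch}. Let $\wh U$ consist of the top $r$ left singular vectors of $Z_1$, and put $\Pi=\wh U\wh U^\top$. Output the truncation of
\[
\widetilde H=Z_2(\wh U^\top S_2)^\dagger\wh U^\top .
\]
Consider $S_1^\top$ on the range of $H$, and $S_2^\top$ on the ranges of $\wh U$ and of $(I-\Pi)H$. Each of these subspaces has dimension at most $r$ and is independent of the map applied to it. By Lemma \ref{lem:haar}, with probability at least $0.97$, all three restricted maps have their singular values in $[\frac12,2]$. Assume this event.

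Since $HS_1$ has rank at most $r$, we have $\|(I-\Pi)Z_1\|\le\|E_1\|$. Hence $\|(I-\Pi)HS_1\|\le2\|E_1\|$, and so $\|(I-\Pi)H\|\le4\|E_1\|$. Because $\wh U^\top S_2$ has full row rank,
\[
\widetilde H-H=-H(I-\Pi)+\big[H(I-\Pi)S_2+E_2\big](\wh U^\top S_2)^\dagger\wh U^\top .
\]
The norm of this matrix is at most $20\|E_1\|+2\|E_2\|$. Lemma \ref{lem:sketch} and Markov's inequality complete the proof.
\end{proof}

For \textbf{(A2)}, we find the large directions of the residual one at a time, by a noisy power iteration. The next lemma shows that an unstable direction keeps growing despite perturbations.

\begin{lemma}\label{lem:grow}
Let $A$ be symmetric, and let $d_0$ be an eigenvector whose eigenvalue has modulus at least $4$. Let $d_{t+1}=Ad_t+e_t$ with $\|e_t\|\le\gamma_t\|d_t\|$ for $t<T$. Then $\|d_T\|\ge2^T\|d_0\|$ under either of the following conditions:
\begin{enumerate}
\item[(i)] $\sum_{t<T}\gamma_t^2\le1$;
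\item[(ii)] $A$ has at most $2r$ eigenvalues of modulus above $1$, and $\gamma_t\le1/(9r)$ for all $t<T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mu_t=\|Ad_t\|^2/\|d_t\|^2$. Expanding, and using $d_t^\top(A^2-\mu_tI)d_t=0$, we get
\[
d_{t+1}^\top(A^2-\mu_tI)d_{t+1}=\|(A^2-\mu_tI)d_t+Ae_t\|^2-\mu_t\|e_t\|^2\ge-\mu_t\|e_t\|^2 .
\]
If $\mu_t\ge9$, then $\|d_{t+1}\|\ge2\|d_t\|$, and the display gives $\mu_{t+1}\ge\mu_t(1-\gamma_t^2/4)$. Since $\mu_0\ge16$, induction gives $\mu_t\ge16\prod_{i<t}(1-\gamma_i^2/4)\ge12$ for all $t\le T$.

(ii) Let $g=1/(2r+1)$. Some interval $(a-g,a)\subset[3,4]$ contains the modulus of no eigenvalue. Let $\Pi$ project onto the eigenvectors whose eigenvalues have modulus at least $a$. Suppose $\|(I-\Pi)d_t\|\le\|\Pi d_t\|$, as is true for $t=0$. Then $\|e_t\|\le\frac g2\|\Pi d_t\|$, and so
\[
\|\Pi d_{t+1}\|\ge(a-g/2)\|\Pi d_t\|\ge\|(I-\Pi)d_{t+1}\|.
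\]
The claim follows by induction, since $a-g/2\ge2$.
\end{proof}

\begin{proof}[Proof of \textbf{(A2)}]
Let $\wh H$ be the given estimate, and replace $f$ by $f(x)-\frac12x^\top\wh Hx$. This leaves $\Phi$ unchanged. The Hessian at $0$ becomes $M=H-\wh H$, which has rank at most $2r$ and norm at most $\lambda$.

Fix $c_2>0$ such that a coordinate of a uniform unit vector, in any dimension at most $n$, has modulus at least $c_2/\sqrt n$ with probability at least $0.99$. Fix an integer $1\le T\le C\log n$ with $2^Tc_2>\sqrt n$. Put $h=c_0\lambda/\rho$, where $c_0$ is a small absolute constant chosen last.

\textbf{Step 1: a noisy product.} Set $\beta=h/\sqrt T$ and $R=\lceil c_0^{-6}T(1+s\kappa_\lambda)\rceil$. For $\|x\|\le1$, let $\mathcal G(x)$ be the average of $R$ independent copies of
\[
\frac1{\lambda\delta\beta}\sum_{i=1}^n\wh D(\delta q_i,\beta x)\,q_i .
\]
With $f_\delta(x)=\E f(x+\delta w)$, the divergence theorem gives
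\[
\E\,\mathcal G(x)=\frac{\nabla f_\delta(\beta x)-\nabla f_\delta(-\beta x)}{2\lambda\beta}=B_0x+\nu(x),\qquad B_0:=\nabla^2f_\delta(0)/\lambda .
\]
Proposition \ref{prop:bias} gives $\|B_0-M/\lambda\|\le5c_0$. By \textbf{(S1)}, $\nu$ is $(c_0\beta/h)$-Lipschitz on the unit ball. Write
\[
\mathcal G(x)=B_0x+\nu(x)+\zeta(x)+\Xi ,
\]
where $\zeta$ is the centered contribution of $\Phi$, and $\Xi$ is an isotropic Gaussian vector independent of $x$ and of the frames. Note that $\nu(0)=\zeta(0)=0$. By (\ref{eq:short}) and a direct computation,
\begin{equation}\label{eq:oracle}
\E\|\zeta(x)-\zeta(x')\|^2\le\frac{Cc_0^2}{R}\|x-x'\|^2,\qquad
\E\|\Xi\|^2=\frac{s\kappa_\lambda h^2}{4c_0^4\beta^2R}\le c_0^2 .
\end{equation}

\textbf{Step 2: one search.} Maintain a matrix $V$ with orthonormal columns, initially empty. Let $P=I-VV^\top$ and $A=32PB_0P$. A search draws $x_0$ uniformly from the unit sphere of the range of $P$. It then iterates $x_{t+1}=32P\mathcal G(x_t)$ for $t<T$, with fresh randomness at each step. At the first $t$ with $\|x_{t+1}\|>1$, it \emph{escapes}: it stops and appends $z=x_t/\|x_t\|$ to $V$. Call the search \emph{good} if it escapes and $\|Mz\|\ge\lambda/128$.

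We claim that if $\|PB_0P\|\ge1/8$, then the search is good with probability at least $1/3$.

Let $e$ be a unit eigenvector of $A$ whose eigenvalue has modulus at least $4$. For the analysis, run a second search from $x_0'=x_0-2\langle x_0,e\rangle e$, using the same frames and the same vectors $\Xi_t$. The two searches have the same law. Until one of them escapes, $d_t=x_t-x_t'$ satisfies $d_{t+1}=Ad_t+e_t$, where
\[
e_t=32P\big[\nu(x_t)-\nu(x_t')+\zeta_t(x_t)-\zeta_t(x_t')\big].
\]
Put $\gamma_t=\|e_t\|/\|d_t\|$, with $\gamma_t=0$ if $d_t=0$ or if an escape has already occurred. By Step 1, $\E\gamma_t^2\le Cc_0^2/T$. So for small $c_0$, with probability at least $0.98$, both $\sum_{t<T}\gamma_t^2\le1$ and $\|d_0\|\ge2c_2/\sqrt n$ hold. If neither search escaped on this event, Lemma \ref{lem:grow}(i) would give $\|d_T\|>2$, which is impossible. Hence each search escapes with probability at least $0.49$.

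For small $c_0$, with probability at least $0.9$, we also have $\|\nu(x_t)+\zeta_t(x_t)+\Xi_t\|\le1/64$ at every step taken. This follows from (\ref{eq:oracle}) by a union bound over $t<T$, using Markov's inequality for $\zeta_t$ and the Gaussian tail bound $\Pr(\|\Xi_t\|>1/200)\le e^{-cn/c_0^2}$. On this event, an escape implies $\|Ax_t\|>1/2$. Then $\|B_0z\|\ge1/64$, and so $\|Mz\|\ge\lambda/128$. This proves the claim.

\textbf{Step 3: many searches.} Run $m$ searches, stopping early if $P=0$. They cost at most $4nmTR$ evaluations. The columns of $V$ are orthonormal and $\|M\|_2^2\le2r\lambda^2$, so at most $2\cdot128^2r$ searches are good. Also, $\|PB_0P\|$ never increases. By Step 2 and a binomial tail bound, the final $P$ satisfies $\|PB_0P\|<1/8$ with probability at least $1-p/2$. In that case $\|PMP\|\le3\lambda/16$.

\textbf{Step 4: the update.} Compute the block estimator $Y$ for the final $V$, with $\beta=h$ and $R'=\lceil C(m+s\kappa_\lambda)/p\rceil$ copies. By (\ref{eq:B}), \textbf{(S1)} and Proposition \ref{prop:bias}, $\|\mathcal B(V)\|\le6c_0\lambda$. By (\ref{eq:F}) and (\ref{eq:short}) with $b'=0$, $\E\|F\|_2^2\le Cm\lambda^2/R'$. The noise matrix satisfies $\E\|\Xi\|^2\le Cs\kappa_\lambda\lambda^2/R'$. Hence $\|Y-MV\|\le\lambda/48$ with probability at least $1-p/2$.

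On this event, $\wh M=YV^\top+VY^\top-VV^\top YV^\top$ is within $\lambda/16$ of $M-PMP$. Together with Step 3, this gives $\|\wh M-M\|\le\lambda/4$. So the truncation of $\wh H+\wh M$ has error at most $\lambda/2$. This step costs at most $4nmR'$ evaluations.

\textbf{The second form.} In Step 1, take instead $\beta=h/r$ and $R=\lceil c_0^{-6}r^2(T+s\kappa_\lambda)\rceil$. Then $\nu$ is $(c_0/r)$-Lipschitz, and (\ref{eq:oracle}) still holds. By Markov's inequality, with probability at least $0.99$, $\gamma_t\le1/(9r)$ for all $t<T$. The matrix $A$ is within $160c_0\le1$ of a symmetric matrix of rank at most $2r$. So Lemma \ref{lem:grow}(ii) applies in Step 2, and the rest is unchanged.
\end{proof}

\subsection{The Information Arguments}\label{sec:info}

\begin{proof}[Proof of the lower bounds]
Let $r\le s\le n$, and let $U\in\R^{n\times r}$ have independent $\mathcal N(0,1/n)$ entries. Then $\Pr(\|U\|\le5)\ge0.99$.

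\textbf{The hard functions.} Fix smooth functions $\psi,\chi$ on $[0,\infty)$. Let $\psi(t)=t$ near $0$ and $\psi=0$ on $[1,\infty)$. Let $\chi=1$ on $[0,1]$ and $\chi=0$ on $[4,\infty)$. Put $\ell=\sqrt{n/s}\ge1$ and
\[
\phi_U(x)=\psi(\|U^\top x\|^2),\qquad\eta(x)=\chi(\|x\|^2/\ell^2),\qquad g_U=\phi_U\,\eta .
\]
Both $\phi_U$ and $g_U$ have Hessian $2UU^\top$ at $0$. The Hessian of $\phi_U$ has rank at most $r$ everywhere, and $g_U=\phi_U$ on the ball of radius $\ell$.

Suppose $\|U\|\le5$. For a unit vector $e$,
\[
\partial_e\nabla^2g_U=\partial_e(\eta\nabla^2\phi_U)+\partial_e(\nabla\phi_U\nabla\eta^\top+\nabla\eta\nabla\phi_U^\top)+\partial_e(\phi_U\nabla^2\eta).
\]
The first two terms have operator norm at most $C$, and ranks at most $r$ and $4$. The third has operator norm at most $C/\ell^2$, hence trace norm at most $Cs$. So $g_U$ and $\phi_U$ satisfy \textbf{(S1)} and \textbf{(S2)} with an absolute constant $C_3\ge1$ in place of $\rho$.

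Let $c_1\le1$ be the constant in Lemma \ref{lem:ball}, and set $h=2C_3\eps/(c_1\rho)\ge\eps/\rho$. Take
\[
f(x)=\rho h^3g_U(x/h)/C_3 ,
\]
or the same function with $\phi_U$ in place of $g_U$ for Corollary \ref{cor}(b). When $\|U\|\le5$, we have $f\in\mathcal F(r,s)$. After rescaling, the estimator observes $g_U$ or $\phi_U$ with noise variance $\kappa'=C_3^2\sigma^2/(\rho^2h^6)=c\kappa$. From now on, $x_t$ and $y_t$ denote the rescaled queries and observations.

\textbf{Success requires $nr$ nats.} Let $I_t$ be the mutual information between $U$ and $(y_1,\dots,y_t)$, given the random seed of the estimator. A successful estimate has trace norm error at most $4r\eps$ after truncation. It therefore determines $UU^\top$ to within $c_1r$ in trace norm. This event has probability at least $0.6$. If $U$ were independent of the observations, it would have probability at most $e^{-10nr}$, by Lemma \ref{lem:ball}. Fano's inequality gives $0.6\le(I_N+\log2)/(10nr)$, so
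\begin{equation}\label{eq:need}
I_N\ge nr .
\end{equation}

\textbf{Non-adaptive estimators.} For fixed queries,
\[
I_N\le\frac1{2\kappa'}\sum_t\Var_Ug_U(x_t),
\]
and likewise for $\phi_U$. Since $\psi$ is Lipschitz and $\|U^\top x\|^2\sim\|x\|^2\chi_r^2/n$,
\begin{equation}\label{eq:prior}
\Var_U\phi_U(x)\le Cr\|x\|^4/n^2 .
\end{equation}
The function $g_U$ vanishes for $\|x\|\ge2\ell$, so $\Var_Ug_U(x)\le Cr/s^2$ for all $x$. Then (\ref{eq:need}) gives $N\ge cns^2\kappa$, which completes Theorem \ref{thm:na}.

The map $t\mapsto\psi(e^t)$ is also Lipschitz. Hence $\Var_U\phi_U(x)\le C\Var(\log\chi_r^2)\le C/r$ for all $x$, which gives $N\ge cnr^2\kappa$ in Corollary \ref{cor}(b). If the original queries have norm at most $L\eps/\rho$, then $\|x_t\|\le L$, and (\ref{eq:prior}) gives $N\ge cn^3\kappa/L^4$.

\textbf{Adaptive estimators.} Since $\phi_U$ is bounded, $I_N\le CN/\kappa$ for that family. This gives $N\ge cnr\kappa$ and completes Corollary \ref{cor}(b).

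Now consider $g_U$. Fix the seed, and let $p(y\mid U)$ be the density of $y=(y_1,\dots,y_t)$. The Gaussian logarithmic Sobolev inequality \cite{Gross} states that positive smooth functions $q$ of $U$ satisfy
\[
\E[q\log q]-\E q\,\log\E q\le\frac1{2n}\,\E\big[\|\nabla q\|_2^2/q\big].
\]
Apply it to $q=p(y\mid\cdot)$ and integrate over $y$. The left side becomes the mutual information. The queries are functions of $y$, so the score is
\[
\nabla_U\log p(y\mid U)=\frac1{\kappa'}\sum_{i\le t}\big(y_i-g_U(x_i)\big)\nabla_Ug_U(x_i).
\]
Given $U$, its terms are martingale differences. Averaging over the seed, we obtain
\begin{equation}\label{eq:fisher}
I_t\le\frac1{2n\kappa'}\sum_{i\le t}\E\|\nabla_Ug_U(x_i)\|_2^2 .
\end{equation}
Write $x_i=\|x_i\|\bar x_i$, where $\bar x_i$ is a unit vector. The supports of $\psi$ and $\chi$ give
\[
\|\nabla_Ug_U(x_i)\|_2^2\le C\min\big\{\ell^2,\;\ell^4\|U^\top\bar x_i\|^2\big\}.
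\]
The first bound in the minimum gives $I_N\le CN/(s\kappa)$. By (\ref{eq:need}), $N\ge cnsr\kappa$. When $s=r$, the hard functions belong to the class of Corollary \ref{cor}(a), so that statement follows too.

Finally, $\bar x_i$ is determined by the seed and $y_1,\dots,y_{i-1}$. The Donsker--Varadhan inequality gives
\[
\tfrac n4\,\E\|U^\top\bar x_i\|^2\le I_{i-1}+\log\E e^{\chi_r^2/4}\le I_{i-1}+r .
\]
With the second bound in the minimum, (\ref{eq:fisher}) becomes
\[
I_t\le\frac{C}{s^2\kappa}\sum_{i=0}^{t-1}(I_i+r).
\]
By induction, $I_N+r\le r\exp(CN/(s^2\kappa))$. Now (\ref{eq:need}) gives $N\ge cs^2\kappa\log n$, which completes Theorem \ref{thm:ad}.
\end{proof}

\section{Conclusion}

Under Gaussian noise, with $\kappa\ge1$ and $r\le s$, estimating a Hessian costs $\Theta(ns^2\kappa)$ non-adaptive evaluations, and $nsr\kappa$ adaptive evaluations up to logarithms. So the linear dependence on the dimension found in \cite{WWY} survives noise when the Hessian has low rank throughout a large enough neighborhood of the target. It does not survive, for any estimator, when low rank is known only at the target.

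Two gaps remain. The exact logarithmic factor in $\Nad(r,s)$ is open for general $r$ and $s$. For Hessians of rank at most $r$ on all of $\R^n$, we have placed the adaptive complexity only between $nr\kappa$ and $nr^2\kappa$.

\appendix
\section{Auxiliary Lemmas}

In the first two lemmas, $V$ is a uniformly random $n\times m$ matrix with orthonormal columns.

\begin{lemma}\label{lem:haar}
Let $S=\sqrt{n/m}\,V$. Every fixed matrix $B$ satisfies $\E\|BS\|\le4(\|B\|+\|B\|_2/\sqrt m)$. Moreover, there is an absolute constant $C_1\ge1$ with the following property. If $m\ge\min\{n,C_1r\}$, then on any fixed subspace of dimension at most $r$, the singular values of $S^\top$ lie in $[\frac12,2]$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Write a standard Gaussian $n\times m$ matrix as $\Gamma=V(\Gamma^\top\Gamma)^{1/2}$. The two factors are independent, so $\E[\Gamma\mid V]=aV$ with
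\[
a=\frac{\E\|\Gamma\|_1}{m}\ge\frac{(\E\|\Gamma\|_2)^2}{m\,\E\|\Gamma\|}\ge\frac{\sqrt n}4 .
\]
The inequalities of Jensen and Chevet give $a\,\E\|BV\|\le\E\|B\Gamma\|\le\|B\|_2+\sqrt m\|B\|$.

The second claim is trivial for $m=n$. Otherwise, for each unit vector $x$, we have $|\|S^\top x\|-1|\le0.1$ with probability at least $1-2e^{-cm}$ \cite[Section 5.3]{Ver}. A union bound over a $0.1$-net of the unit sphere of the subspace, of size at most $21^r$, proves the claim.
\end{proof}

\begin{lemma}\label{lem:harm}
Let $G_*\in L^2(\mathbb S^{n-1};\R^n)$ contain only spherical harmonics of degree at least $3$, and let $o$ be uniform on $\mathbb S^{m-1}$. Then
\[
\E_V\big\|m\,\E_o[G_*(Vo)o^\top]\big\|_2^2\le30\,\E\|G_*(v)\|^2 .
\]
\end{lemma}

\begin{proof}
Let $G_k$ be the component of degree $k$. Let $o'$ be an independent copy of $o$, and put $t=\langle o,o'\rangle$. Given $o$ and $o'$, the pair $(Vo,Vo')$ is a uniformly random pair of unit vectors with inner product $t$. By the Funk--Hecke formula, the left side equals
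\[
m^2\sum_{k\ge3}\E\|G_k(v)\|^2\;\E[tP_k(t)],
\]
where $P_k$ is the Gegenbauer polynomial for $\mathbb S^{n-1}$ with $P_k(1)=1$. Laplace's formula states that $P_k(t)=\E_\omega(t+\mathrm i\,\omega\sqrt{1-t^2})^k$, where $\omega$ is a coordinate of a uniform point of $\mathbb S^{n-2}$. The base of this power has squared modulus at most $\min\{1,t^2+\omega^2\}$. So for $k\ge3$,
\[
\E|tP_k(t)|\le\E(t^2+\omega^2)^2\le\frac6{m^2}+\frac6{(n-1)^2}\le\frac{30}{m^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ball}
Let $n\ge2$ and $r\le n$, and let $U\in\R^{n\times r}$ have independent $\mathcal N(0,1/n)$ entries. There is an absolute constant $c_1\in(0,1]$ such that $\Pr(\|UU^\top-W\|_1\le c_1r)\le e^{-10nr}$ for every fixed matrix $W$.
\end{lemma}

\begin{proof}
Let $U_1$ consist of the first $k=\lceil r/2\rceil$ columns of $U$. Condition on the other columns, and let $p$ be the conditional probability of the event. Let $U_1'$ be an independent copy of $U_1$, and let $\Pi$ project onto the range of $U_1'$. If the event holds for both $U_1$ and $U_1'$, then
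\[
\|(I-\Pi)U_1\|_2^2\le\|U_1U_1^\top-U_1'U_1'^{\top}\|_1\le2c_1r .
\]
The left side has the law of $\chi_d^2/n$, where $d=(n-k)k\ge nr/6$. Hence
\[
p^2\le\Pr(\chi_d^2\le12c_1d)\le(12ec_1)^{d/2},
\]
which is at most $e^{-20nr}$ when $c_1$ is small.
\end{proof}

\end{document}
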